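# Quasi-Optimal Active Subspaces for Bayesian Inverse Problems with Gaussian Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subspace methods for Bayesian inverse problems replace the likelihood by a function of a few linear combinations of the parameters, so that MCMC can run in low dimension. For nonlinear problems the subspace is usually chosen to minimize a gradient-based upper bound on the error, and it can be arbitrarily worse than the best subspace. We study how closely the best subspace can be approached. Assume that the prior is Gaussian and that the misfit's gradient has a finite posterior second moment $J$. Let $e_n$ be the smallest Kullback–Leibler error attainable with $n$ active variables. We construct one orthonormal basis whose first $r$ vectors have error at most $\frac{r+1}{r+1-n}\,e_n$, for all $n\le r$. An algorithm attains this bound, up to relative and additive tolerances, if it can sample the posteriors obtained by pairing the likelihood with other Gaussian priors. The number of samples is polynomial in the dimension, the posterior's fourth moment, the inverse tolerances, and $\log J$. In this model the factor is optimal for every $1\le n\le r$: any smaller factor needs a number of calls that grows like a power of $J$, even if misfit values and gradients are available. If only the original posterior can be sampled, then every constant factor needs a power of $J$.

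## 1. Introduction

Markov chain Monte Carlo (MCMC) is expensive for inverse problems with many parameters, but the data often inform only a few directions of the parameter space. Constantine, Kent, and Bui-Thanh [3] estimate these directions from the prior average of the outer product of the misfit's gradient with itself. They run the chain on the resulting *active variables* and draw the remaining variables from the prior. The likelihood-informed subspace of Cui, et al. [4] uses a posterior average of the Gauss–Newton Hessian instead. The concluding section of [3] warns that small, fast oscillations can mislead a gradient-based subspace. It also asks whether gradient, covariance, and Hessian information can be combined into a more robust method.

Behind these remarks is an optimization problem: find the subspace that gives the most accurate posterior. For linear Gaussian problems, Spantini, et al. [19] identify optimal low-rank approximations. For nonlinear problems, Zahm, et al. [22] bound the Kullback–Leibler (KL) error with a logarithmic Sobolev inequality and minimize the bound. Later work treats other divergences [5, 16], averages over the data [1, 6], and uses tempered posteriors [2] or covariances [17]. The closest result to ours is due to Li, et al. [15], who sharpen the upper bound, show that it is exact for Gaussian posteriors, and add a lower bound based on the first two posterior moments. To our knowledge, no earlier method for nonlinear problems is guaranteed to come within a likelihood-independent factor of the smallest KL error, even when it may keep extra dimensions.

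In this paper we obtain such a guarantee and find its optimal constant. We assume a Gaussian prior and a misfit whose gradient has a finite posterior second moment $J$. We do not assume convexity or a spectral gap. We show that the first $r$ vectors of a single basis come within the factor

$$\frac{r+1}{r+1-n}$$

of the best $n$-dimensional subspace in KL divergence, for all $n\le r$. The factor is $n+1$ for $r=n$ and $2$ for $r=2n-1$, and it tends to one as $r/n$ grows. Given a sampler for the posteriors that pair the likelihood with other Gaussian priors, and a bound on the posterior's fourth moment, we compute such a basis to any tolerance at a cost that is polylogarithmic in $J$. We also prove that no algorithm with this access and this dependence on $J$ achieves a smaller factor, for any $1\le n\le r$.

The construction smooths the gradient by a different amount in each direction, and it adjusts the smoothing with the eigenvectors of the resulting matrix. Several ingredients have precedents. Outer products of isotropically smoothed gradients are used for regression in [7, 21]. Our entropy identity is Föllmer's [8, 14]. Flattening a spectrum by rescaling is the idea of Forster's transform [9], which Hardt and Moitra [11] apply to robust subspace recovery. The same factor appears in a different problem, column subset selection for matrices [10]. The hard instances are inspired by the hidden-set lower bounds of Svitkina and Fleischer [20].

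Section 2 reviews subspace approximations of the posterior. Section 3 defines the smoothed matrix and states the error bounds. Section 4 gives the algorithm, and section 5 shows that its factor is optimal. Section 6 discusses limitations. The proofs are in the appendices.

## 2. Subspace approximations of the posterior

After an affine change of variables, the prior is the standard Gaussian $\gamma$ on $\mathbb R^m$. We use the same symbol for a measure and its Lebesgue density. Let $f$ be the *misfit*, that is, the negative log-likelihood. The posterior is $\pi=h\gamma$ with $h\propto e^{-f}$. We assume throughout that $\sqrt h$ lies in the Sobolev space $H^1(\gamma)$, so that

$$H=\int\nabla f\,\nabla f^T\,d\pi,\qquad J=\operatorname{tr}H<\infty. \tag{2.1}$$

Let $V$ be a subspace with orthogonal projector $P_V$. Among all probability measures of the form $g(P_Vx)\,\gamma(dx)$, the divergence $\mathrm{KL}(\pi\,\|\,\cdot)$ is minimized by $\pi_V=\mathbb E_\gamma[h\mid P_Vx]\,\gamma$; see [22]. Under $\pi_V$, the active variables $P_Vx$ have their posterior marginal and the inactive variables follow the prior. Define

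$$e(V)=\mathrm{KL}(\pi\|\pi_V)=\mathrm{KL}(\pi\|\gamma)-\mathrm{KL}(P_V\pi\|P_V\gamma),\qquad e_n=\inf_{\dim V=n}e(V), \tag{2.2}$$

where $P_V\pi$ denotes the marginal on $V$. The squared Hellinger distance between $\pi$ and $\pi_V$, normalized as in [3], is at most $e(V)/2$.

**Theorem 2.1** (Zahm, et al. [22]). *For every subspace $V$, $e(V)\le\frac12\operatorname{tr}\big((I-P_V)H\big)$.*

The leading eigenvectors of $H$ minimize this bound, but they can be far from minimizing $e(V)$. Take $m=r+1$ and

$$f(x)=\tfrac12x_m^2+\tau\sum_{i=1}^r\cos(x_i/\tau^2). \tag{2.3}$$

Both $H$ and the prior-averaged matrix of [3] are diagonal, and their first $r$ entries diverge as $\tau\to0$. Both methods therefore discard $x_m$ and incur the error $\frac12(\log2-\frac12)$. Keeping $x_m$ alone gives $e_1\le2r\tau$. Thus $r$ gradient-based directions can be worse than one well-chosen direction by an arbitrary factor.

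## 3. Approximating the best subspace

### 3.1. Smoothing the gradient

Let $B$ be a symmetric matrix with $0\preceq B\preceq I$. Define a blurred copy of $x$ by

$$y_B=(I-B)x+(B-B^2)^{1/2}\zeta, \tag{3.1}$$

where $\zeta\sim\gamma$ is independent of $x$. If $x\sim\gamma$, then $x$ given $y_B$ is $N(y_B,B)$. In words, $B$ is the part of the prior covariance that the blurring hides. Let $\pi^B$ and $\gamma^B$ be the laws of $y_B$ when $x\sim\pi$ and $x\sim\gamma$, respectively. The information lost by blurring is

$$\Delta(B)=\mathrm{KL}(\pi\|\gamma)-\mathrm{KL}(\pi^B\|\gamma^B).$$

For $B=I-P_V$ we have $y_B=P_Vx$, and so

$$\Delta(I-P_V)=e(V). \tag{3.2}$$

With $x\sim\pi$, define the smoothed gradient and its second moment,

$$u_B=\mathbb E[\nabla f(x)\mid y_B],\qquad G(B)=\mathbb E[u_Bu_B^T].$$

For $0\preceq A\preceq I$, set

$$C(A)=\frac12\int_0^1G(sA)\,ds,\qquad M(A)=A^{1/2}C(A)A^{1/2}. \tag{3.3}$$

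Without smoothing, $C(0)=H/2$. For $B\succ0$, Gaussian integration by parts gives

$$u_B=-B^{-1}\,\mathbb E[x-y_B\mid y_B]. \tag{3.4}$$

So $G(B)$ can be computed from posterior states as well as from gradients.

**Lemma 3.1.** *If $0\preceq B\preceq B'\preceq I$, then*

$$0\preceq C(B')\preceq C(B),\qquad \Delta(B)\le\Delta(B'),\qquad \Delta(B)=\operatorname{tr}\big(B\,C(B)\big).$$

The proof is in Appendix A.

### 3.2. Two-sided error bounds

Write $\lambda_1(\cdot)\ge\dots\ge\lambda_m(\cdot)$ for the eigenvalues of a symmetric matrix, and define

$$s_n=\sup_{0\preceq A\preceq I}\ \sum_{i>n}\lambda_i\big(M(A)\big).$$

**Theorem 3.2.** *Let the prior be standard Gaussian and assume (2.1). Then $s_n\le e_n$ for every $n$. Moreover, there is an orthonormal basis $w_1,\dots,w_m$ such that the subspaces $V_r=\operatorname{span}(w_1,\dots,w_r)$ satisfy*

$$e(V_r)\ \le\ \frac{r+1}{r+1-n}\,s_n\ \le\ \frac{r+1}{r+1-n}\,e_n\qquad\text{for all }0\le n\le r\le m. \tag{3.5}$$

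The proof is in Appendix B. In Theorem 2.1, trailing eigenvalues bound the error of one subspace from above. Here they bound the error of *every* subspace from below, so any one matrix $M(A)$ with a large tail rules out an accurate reduction. The best of these lower bounds is nearly tight: for $1\le n\le(m+1)/2$,

$$\tfrac12\,e_{2n-1}\le s_n\le e_n.$$

The constants do not depend on $m$, $J$, or the posterior's normalizing constant. Optimal subspaces need not be nested, so the existence of one basis that serves all $r$ is part of the claim.

### 3.3. Averaging over the data

Suppose that the subspace must be chosen before the data $d$ are observed, as in [1, 6]. The mean of $e(V)$ over the marginal law of $d$ is the lost mutual information, $I(x;d)-I(P_Vx;d)$.

**Corollary 3.3.** *Suppose that (2.1) holds for almost every $d$ and that $J$ has a finite mean over $d$. Then Theorem 3.2 holds with $e(V)=I(x;d)-I(P_Vx;d)$ and with $C(A)$ replaced by its mean over $d$.*

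Indeed, the proof of Theorem 3.2 uses only (3.2), Lemma 3.1, and $\operatorname{tr}C(0)=J/2$. Averaging preserves all three.

### 3.4. Linear forward model and separable misfits

Suppose that $f(x)=\sum_if_i(x_i)$ with each $f_i$ even. The components of $u_{sI}$ are then independent and centered, so $M(I)$ is diagonal. By Lemma 3.1 in one dimension, its $i$th entry is the KL divergence of the $i$th posterior marginal from the prior. Its trailing eigenvalues therefore sum to the error of a coordinate subspace. That subspace is exactly optimal, and $s_n=e_n$. In particular, $M(I)$ selects $x_m$ in (2.3) when $\tau$ is small.

A linear forward model with Gaussian noise and zero data has this form in a suitable basis, with $f_i=\theta_ix_i^2/2$. The eigenvalues of $M(I)$ are

$$\tfrac12\Big(\log(1+\theta_i)-\frac{\theta_i}{1+\theta_i}\Big).$$

Those of $H/2$ are $\theta_i^2/(2+2\theta_i)$, which is exponentially larger for well-informed directions.

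## 4. Computing the subspace

The algorithm begins with almost no smoothing and gradually increases it. A direction becomes inactive once nearly all of its prior variance is hidden.

Choose the largest subspace dimension of interest $R\in\{1,\dots,m\}$, a relative tolerance $\eta\in(0,\frac12]$, and an additive tolerance $\varepsilon\in(0,1)$. In this section $J$ may be replaced by any positive upper bound. Set

$$\alpha=\min\Big\{\frac12,\frac{\varepsilon}{2RJ}\Big\},\qquad T=\Big\lceil\frac{5(R+\log_2m)}{\eta}\log\frac1\alpha\Big\rceil,\qquad \delta=\frac{\varepsilon}{12RT}. \tag{4.1}$$

**Algorithm 1. Active subspaces with adaptive smoothing.**

Set $A=\alpha I$.

1. Let $V$ be the span of the eigenvectors of $A$ with eigenvalues at most $1-\eta$. If $V=\{0\}$, go to Step 5.
2. Compute a symmetric estimate $\hat M$ of $M(A)$. Let $\hat w_1,\dots,\hat w_m$ be its orthonormal eigenvectors, ordered by decreasing eigenvalue.
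3. Set $j=\min\{\dim V,R+1\}$. Let $\Pi$ be the orthogonal projector onto $V\cap\operatorname{span}(\hat w_j,\dots,\hat w_m)$.
4. Replace $A$ by $A^{1/2}(I+\eta\Pi)A^{1/2}$, and return to Step 1.
5. The subspaces found in Step 1 are nested. Return an orthonormal basis $w_1,\dots,w_m$ in which each of them is spanned by an initial segment.

### 4.1. Estimating the matrix with Monte Carlo

A *sampling call* takes a Gaussian prior $N(y,B)$ and returns an independent draw from the density proportional to $e^{-f(x)}N(x;y,B)$. This is an anisotropic form of the restricted Gaussian oracle of [13]. The call with $y=0$ and $B=I$ samples $\pi$.

Given $s\in(0,1)$, put $B=sA$. Draw $x\sim\pi$, form $y=y_B$ by (3.1), and draw $x'$ by a sampling call with prior $N(y,B)$. Then $x$ and $x'$ are independent and identically distributed given $y$. Let $\operatorname{sym}$ denote the symmetric part of a matrix. We use one of two estimators.

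*With gradients.* Draw $s$ uniformly from $(0,1)$, and set

$$Z=\tfrac12\operatorname{sym}\big(A^{1/2}\nabla f(x)\,\nabla f(x')^TA^{1/2}\big),\qquad K=\tfrac14\,\mathbb E_\pi|\nabla f|^4. \tag{4.2}$$

*Without gradients.* Let $\tau=\min\{\frac12,\delta/J\}$, and draw $\log s$ uniformly from $(\log\tau,0)$. With $\xi=B^{-1/2}(x-y)$ and $\xi'=B^{-1/2}(x'-y)$, set

$$Z=\tfrac12\log(1/\tau)\operatorname{sym}\big(\xi\,\xi'^T\big),\qquad K=\tfrac12\log^2(1/\tau)\big(\mathbb E_\pi|x|^4+3m^2\big). \tag{4.3}$$

In either case $K$ may be replaced by a positive upper bound.

**Theorem 4.1.** *Let the prior be standard Gaussian, assume (2.1), and suppose that $K<\infty$ for the chosen estimator. Let $p\in(0,1)$. In Step 2, let $\hat M$ be the mean of $\lceil4KT/(p\delta^2)\rceil$ independent copies of $Z$. Then Algorithm 1 makes at most $T$ updates. With probability at least $1-p$, the subspaces $V_r=\operatorname{span}(w_1,\dots,w_r)$ satisfy*

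$$e(V_r)\ \le\ \frac{1+\eta}{1-\eta}\cdot\frac{r+1}{r+1-n}\,e_n+\varepsilon\qquad\text{for all }0\le n\le r\le R. \tag{4.4}$$

*The number of sampling calls is $O\big(T+KR^2T^4/(p\varepsilon^2)\big)$.*

The proof is in Appendix B. With (4.2), the number of calls is polynomial in the gradient's fourth moment and depends on the ambient dimension only through $\log m$. With (4.3), it is polynomial in $m$ and $\mathbb E_\pi|x|^4$ and depends on the gradient only through $\log J$. Neither estimator needs a normalizing constant.

### 4.2. MCMC with the subspace

The sampling calls need not be exact. By coupling, their total variation errors simply add to the failure probability. If $f$ is convex with a $b$-Lipschitz gradient, then each call, written in the variable $B^{-1/2}(x-y)$, is a strongly log-concave sampling problem with condition number at most $1+b$. This is the same bound as for the original posterior.

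Once $V_r$ is known, one can target $\pi_{V_r}$ with a chain on the active variables, as in [3]. The inner average over the inactive variables should then be applied to the likelihood instead of the misfit. This gives the pseudo-marginal method of Schuster, et al. [18].

## 5. Optimality of the factor

We now consider arbitrary adaptive randomized algorithms with unlimited computation. A *call* is either a sampling call or an evaluation of $f$ and any of its derivatives at one point.

**Theorem 5.1.** *Fix integers $1\le n\le r$ and a number $\beta>0$, and let $m=r+1$. Suppose that one of the following holds.*

*(a) $\beta<\dfrac{r+1}{r+1-n}$, and sampling calls may use any nondegenerate Gaussian prior.*

*(b) $n=1$, $\beta$ is arbitrary, and sampling calls may use only the original prior $\gamma$.*

*Then there are constants $c,c',\sigma_0>0$, depending only on $n$, $r$, and $\beta$, with the following property. Let $0<\sigma<\sigma_0$, and consider any algorithm that makes at most $\sigma^{-c}$ calls and returns an $r$-dimensional subspace $V\subset\mathbb R^m$. There is a smooth bounded misfit, with $J\le c'\sigma^{-2}$ and $\mathbb E_\pi|x|^4\le4m^2$, for which*

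$$e(V)>\beta\,e_n+1$$

*with probability at least $0.9$.*

The proof is in Appendix C. On this class of misfits, Algorithm 1 with (4.3) achieves every factor larger than $(r+1)/(r+1-n)$, with additive error below one, using a number of calls polynomial in $\log(1/\sigma)$. By part (a), every smaller factor needs a power of $1/\sigma$. Part (b) shows that the modified priors are needed. Posterior samples, gradients, and Hessians cannot give any constant factor at polylogarithmic cost.

The case $n=r=1$ shows the idea. The posterior consists mostly of about $1/\sigma$ bumps of width $\sigma$ in the plane. Their centers lie on slightly more than $\sigma^{-1/2}$ parallel lines with an unknown direction. Projecting along the lines loses about half of the information, and projecting in a generic direction loses nearly all of it. However, neighboring centers on one line are farther apart than the typical spacing $\sigma^{1/2}$. An algorithm with few calls is unlikely to see two centers on the same line, so it cannot find the direction.

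## 6. Summary and conclusions

For a Gaussian prior and a misfit with a square-integrable gradient, one basis comes within the factor $(r+1)/(r+1-n)$ of the best subspaces in KL divergence. The matrix $M(A)$ supplies both this basis and lower bounds on the error of every subspace. Under a fourth-moment bound, this factor is the exact threshold for algorithms whose number of calls is polylogarithmic in $J$.

The approach has limitations. Unlike the method of [3], it is not a preprocessing step that uses only prior samples. It requires posterior samples, as does the matrix $H$, and also samples under modified priors. It is therefore most natural when the subspace will be reused. The polynomial in Theorem 4.1 is large, and we have not tested the method numerically. Our results concern the accuracy of the reduced posterior and do not bound the mixing time of the reduced chain.

Theorem 5.1 does not exclude better factors at a cost polynomial in $J$. Its examples are also highly multimodal, so a smaller factor may be possible for convex misfits. Non-Gaussian priors remain open as well.

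## Appendix A. Proof of Lemma 3.1

Under the prior, write $x=y'+w+z$, where the three terms are independent centered Gaussians with covariances $I-B'$, $B'-B$, and $B$. Put $y=y'+w$. Then $(x,y)$ and $(x,y')$ are distributed as $(x,y_B)$ and $(x,y_{B'})$, and $x\to y\to y'$ is a Markov chain.

Reweight the joint law by $h(x)$. This makes $x\sim\pi$ and does not change the law of $(y,y')$ given $x$, so the Markov property persists. Hence $u_{B'}=\mathbb E[u_B\mid y']$, and Jensen's inequality gives

$$G(B')\preceq G(B)\preceq G(0)=H. \tag{A.1}$$

Applying this to $sB\preceq sB'$ proves the first claim. The second claim is the data processing inequality for the channel $y\to y'$, which is the same under the prior and the posterior.

For the third claim we use Föllmer's entropy formula [8, 14]. If $g\ge0$, $\sqrt g\in H^1(\gamma)$, and $W$ is a standard Brownian motion, then

$$\int g\log g\,d\gamma-\int g\,d\gamma\,\log\int g\,d\gamma=\frac12\int_0^1\mathbb E\,\frac{\big|\mathbb E[\nabla g(W_1)\mid W_t]\big|^2}{\mathbb E[g(W_1)\mid W_t]}\,dt. \tag{A.2}$$

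Let $y\sim N(0,I-B)$ be independent of $W$. For almost every $y$, the function $g(\xi)=h(y+B^{1/2}\xi)$ satisfies the hypotheses. Average (A.2) over $y$. Since $\int g\,d\gamma$ is the density of $\pi^B$ with respect to $\gamma^B$ at $y$, the left side becomes $\Delta(B)$.

For the right side, put $x=y+B^{1/2}W_1$ and $y(t)=y+B^{1/2}W_t$. The pair $(x,y(t))$ has the prior law of $(x,y_{(1-t)B})$. Since $\nabla g=-B^{1/2}h\nabla f$, the averaged integrand is

$$\mathbb E_\gamma\,\frac{\big|B^{1/2}\,\mathbb E_\gamma[h\nabla f\mid y(t)]\big|^2}{\mathbb E_\gamma[h\mid y(t)]}=\mathbb E_\pi\big|B^{1/2}u_{(1-t)B}\big|^2=\operatorname{tr}\big(B\,G((1-t)B)\big).$$

Integrating over $t$ completes the proof. ∎

## Appendix B. Proof of Theorems 3.2 and 4.1

We use one consequence of Lemma 3.1 twice. For $0\preceq B\preceq I$ and $0\le\theta\le1$,

$$\Delta(\theta B)=\theta\operatorname{tr}\big(B\,C(\theta B)\big)\ge\theta\,\Delta(B). \tag{B.1}$$

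The norm $\|\cdot\|$ is the matrix 2-norm.

### B.1. The lower bound

Fix $0\preceq A\preceq I$ and an $n$-dimensional subspace $V$. Let $Q$ be the orthogonal projector onto $(A^{1/2}V)^\perp$, and put $A'=A^{1/2}QA^{1/2}$. Then $0\preceq A'\preceq A\preceq I$, and $A'$ vanishes on $V$. Therefore $A'\preceq I-P_V$, and

$$e(V)\ \ge\ \Delta(A')\ =\ \operatorname{tr}\big(A'C(A')\big)\ \ge\ \operatorname{tr}\big(A'C(A)\big)\ =\ \operatorname{tr}\big(Q\,M(A)\big)\ \ge\ \sum_{i>n}\lambda_i\big(M(A)\big).$$

The first three steps use (3.2) and Lemma 3.1. The last is Ky Fan's inequality, since $Q$ has rank at least $m-n$. This proves $s_n\le e_n$.

The definition of $s_n$ also gives, for every $A$ and all $n\le r<m$,

$$\lambda_{r+1}\big(M(A)\big)\le\frac{s_n}{r+1-n},\qquad \operatorname{tr}M(A)\le n\,\lambda_1\big(M(A)\big)+s_n. \tag{B.2}$$

### B.2. The number of updates

This part holds for arbitrary symmetric estimates $\hat M$. The subspace $V$ is invariant under $A$ and contains the range of $\Pi$. An update therefore leaves $A$ unchanged on $V^\perp$. On $V$ it increases $A$ and keeps the eigenvalues at most $(1+\eta)(1-\eta)<1$. Thus $\alpha I\preceq A\prec I$ throughout, and the subspaces $V$ decrease, starting from $\mathbb R^m$.

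Counting dimensions in Step 3 gives

$$\operatorname{rank}\Pi\ge\dim V-j+1\ge\max\{1,\dim V-R\}.$$

Put $\ell=\log(1/\alpha)/\log(1+\eta)$. Fix an integer $k$, and let $V^\circ$ be the first subspace with dimension at most $k$. All updates from then on act within $V^\circ$, and each multiplies $\det(A|_{V^\circ})$ by $(1+\eta)^{\operatorname{rank}\Pi}$. This determinant stays in $[\alpha^k,1]$, so the ranks of these updates sum to at most $k\ell$.

It follows that at most $4R\ell$ updates have $\dim V\le4R$. For $k=8R,16R,\dots$, an update with $k/2<\dim V\le k$ has rank at least $k/4$, so there are at most $4\ell$ of them. At most $\log_2m$ values of $k$ occur. Since $\log(1+\eta)\ge4\eta/5$, the total is at most $4(R+\log_2m)\ell\le T$.

### B.3. The largest eigenvalue

Assume for now that every estimate satisfies

$$\|\hat M-M(A)\|\le\delta. \tag{B.3}$$

Consider one update $A_+=A^{1/2}S^2A^{1/2}$, where $S=(I+\eta\Pi)^{1/2}$. Since $A_+\succeq A$, Lemma 3.1 gives

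$$M(A_+)\preceq A_+^{1/2}C(A)A_+^{1/2}.$$

The right side has the same eigenvalues as $C(A)A_+$, and hence as $S\,M(A)\,S$.

The matrix $S$ preserves $\operatorname{span}(\hat w_j,\dots,\hat w_m)$ and is the identity on its orthogonal complement. Therefore

$$\lambda_1(S\hat MS)\le\max\big\{\lambda_1(\hat M),\,(1+\eta)\lambda_j(\hat M),\,0\big\}.$$

Using (B.3), Weyl's inequality, and $\|S\|^2\le\frac32$, we obtain

$$\lambda_1\big(M(A_+)\big)\le\max\big\{\lambda_1(M(A)),\,(1+\eta)\lambda_j(M(A))\big\}+3\delta. \tag{B.4}$$

### B.4. The error of the subspaces

Fix $n\le r\le R$. We may assume $r<m$, since $e(\mathbb R^m)=0$. Let $A$ and $V$ be the iterates at the first time that $\dim V\le r$. Every earlier update has $j\ge r+1$, so the eigenvalue $\lambda_j$ in (B.4) is at most $s_n/(r+1-n)$ by (B.2). Initially,

$$\lambda_1\big(M(\alpha I)\big)\le\alpha\operatorname{tr}C(0)=\frac{\alpha J}{2}\le\frac{\varepsilon}{4R}.$$

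Since $3T\delta=\varepsilon/(4R)$, induction with (B.4) gives

$$\lambda_1\big(M(A)\big)\le\frac{(1+\eta)\,s_n}{r+1-n}+\frac{\varepsilon}{2R}. \tag{B.5}$$

By construction $V\subset V_r$, so $A\succeq(1-\eta)(I-P_{V_r})$. Then

$$
\begin{aligned}
(1-\eta)\,e(V_r)&\le\Delta(A)=\operatorname{tr}M(A)\\
&\le n\,\lambda_1\big(M(A)\big)+s_n\\
&\le(1+\eta)\,\frac{r+1}{r+1-n}\,s_n+\frac\varepsilon2.
\end{aligned} \tag{B.6}
$$

The first line uses (3.2), (B.1), and Lemma 3.1. The second is (B.2), and the third is (B.5) with $n\le R$. Since $s_n\le e_n$ and $\eta\le\frac12$, this proves (4.4) whenever (B.3) holds at every update.

### B.5. The Monte Carlo error

For (4.2), conditional independence gives $\mathbb EZ=M(A)$. Both $x$ and $x'$ have law $\pi$, so the Cauchy–Schwarz inequality gives $\mathbb E\|Z\|_F^2\le K$.

For (4.3), identity (3.4) gives

$$\mathbb E[\xi\,\xi'^T\mid s]=s\,A^{1/2}G(sA)A^{1/2}.$$

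The density of $s$ is $1/(s\log(1/\tau))$, so

$$\mathbb EZ=\frac12\int_\tau^1A^{1/2}G(sA)A^{1/2}\,ds.$$

By (A.1), $\|\mathbb EZ-M(A)\|\le\tau J/2\le\delta/2$. Next, $\xi=B^{1/2}x-(I-B)^{1/2}\zeta$, which implies $|\xi|^2\le|x|^2+|\zeta|^2$. Hence $\mathbb E|\xi|^4\le2\mathbb E_\pi|x|^4+6m^2$. Since $\xi'$ has the same law as $\xi$, we again have $\mathbb E\|Z\|_F^2\le K$.

In both cases, Chebyshev's inequality shows that $\|\hat M-\mathbb EZ\|_F>\delta/2$ has probability at most $p/T$, conditionally on the earlier updates. A union bound gives (B.3) at every update with probability at least $1-p$. Each copy of $Z$ uses two sampling calls, and (4.1) gives the stated count. This proves Theorem 4.1.

### B.6. Passing to the limit

Run Algorithm 1 with $R=m$ and the exact matrices $\hat M=M(A)$, and let $\eta,\varepsilon\to0$. A subsequence of the resulting bases converges. To deduce (3.5) from (B.6), it suffices to show that $e$ is lower semicontinuous.

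Let $Q$ and $Q'$ be orthogonal projectors with $\|Q-Q'\|\le\theta<1$, and put $B=Q'+\theta(I-Q')$. Then $(1-\theta)Q\preceq B\preceq I$ and $Q'\preceq B$. By (B.1) and Lemma 3.1,

$$(1-\theta)\Delta(Q)\le\operatorname{tr}\big(B\,C(B)\big)\le\operatorname{tr}\big(Q'C(Q')\big)+\theta\operatorname{tr}C(0)=\Delta(Q')+\frac{\theta J}{2}.$$

With (3.2), this gives lower semicontinuity and completes the proof of Theorem 3.2. ∎

## Appendix C. Proof of Theorem 5.1

In this appendix, $C$ and the constants in $O(\cdot)$ depend only on $n$, $r$, and $\beta$. "With high probability" means with probability tending to one as $\sigma\to0$, uniformly over algorithms. Put $L=\log(1/\sigma)$.

### C.1. The random misfit

Set $a=1-n/m+\kappa$ in case (a) and $a=\kappa$ in case (b). Choose $\kappa\in(0,1)$ so small that $a<1$ and $\beta a<1$. Define

$$N=\sigma^{-r},\qquad N_1=\sigma^{-(n-1)-a},\qquad N_2=N/N_1.$$

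Let $\mathbb B$ be the unit ball of $\mathbb R^m$, and let $U$ be a uniformly random $n$-dimensional subspace. Draw *parents* from a Poisson process of intensity $N_1$ on $U\cap\mathbb B$. For each parent $y$, independently draw a Poisson process of intensity $N_2$ on the *fiber* $(y+U^\perp)\cap\mathbb B$. The union $\mathcal X$ of these fiber processes is the *planted cloud*. Its mean measure is $N$ times Lebesgue measure on $\mathbb B$. The *null cloud* is a Poisson process with the same mean measure, independent of $U$.

Fix a smooth function $\varphi$ supported in $\mathbb B$ with $\int\varphi^2=1$. Put $\psi_z(x)=\sigma^{-m}\varphi^2((x-z)/\sigma)$, and define

$$e^{-f(x)}=1+\frac1{\gamma(x)}\sum_{z\in\mathcal X}\psi_z(x),\qquad\text{so that}\qquad \pi=\frac{\gamma+\sum_{z\in\mathcal X}\psi_z}{1+|\mathcal X|}. \tag{C.1}$$

The misfit is smooth and bounded. The quantity $J$ is the Fisher information of $\pi$ relative to $\gamma$, which is convex in $\pi$. Hence $J\le C\sigma^{-2}$. Also, $\mathbb E_\pi|x|^4\le\max\{16,m(m+2)\}\le4m^2$.

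### C.2. The errors of subspaces

Call a unit vector $v$ *generic* if $|P_Uv|\ge1/L$.

**Lemma C.1.** *For the planted cloud, with high probability,*

$$e(U)\le aL+O(\log L),\qquad e(v^\perp)\ge L-O(\log L)\quad\text{for every generic }v.$$

*Proof.* Condition on $U$. The variance of $|\mathcal X|$ is at most $C(N+NN_2)=o(N^2)$. Thus, with high probability, $N/C\le|\mathcal X|\le CN$ and there are at most $CN_1$ parents.

We claim that, with high probability,

$$\text{every line with a generic direction has at most $L^2$ cloud points within distance $\sigma$.} \tag{C.2}$$

Take a $\sigma/2$-net of $2\mathbb B$ and a $\sigma/6$-net of the set of generic directions. They define at most $C\sigma^{-2m}$ lines with generic directions. Inside $\mathbb B$, each $\sigma$-neighborhood in (C.2) lies in the $2\sigma$-neighborhood $\mathcal T$ of one of these lines.

The set $P_U\mathcal T\cap\mathbb B$ has $n$-dimensional volume at most $C\sigma^{n-1}$. The number of parents in it is Poisson with mean at most $CN_1\sigma^{n-1}=C\sigma^{-a}$. By a Chernoff bound and a union bound, with high probability every $\mathcal T$ meets the fibers of at most $C\sigma^{-a}$ parents.

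Write the axis of $\mathcal T$ as $z_0+tv$. If a point in the fiber of $y$ is within $2\sigma$ of $z_0+tv$, then

$$|y-P_Uz_0-tP_Uv|\le2\sigma.$$

This confines $t$ to an interval of length $4\sigma L$. So each fiber meets $\mathcal T$ in $(m-n)$-dimensional volume at most $CL\sigma^{m-n}$. Given the parents, $|\mathcal X\cap\mathcal T|$ is therefore Poisson with mean at most

$$CN_1\sigma^{n-1}\cdot N_2L\sigma^{m-n}=CL.$$

It exceeds $L^2$ with probability at most $e^{CL-L^2}$. A union bound proves (C.2).

Now let $\rho=|\mathcal X|^{-1}\sum_z\psi_z$. Then $\pi=\theta\gamma+(1-\theta)\rho$ with $\theta\le C\sigma$. Convexity of KL divergence, together with the bound $\log2$ on the information carried by the mixture label, gives

$$(1-\theta)\,\mathrm{KL}(\rho\|\gamma)-\log2\le\mathrm{KL}(\pi\|\gamma)\le(1-\theta)\,\mathrm{KL}(\rho\|\gamma).$$

The same inequalities hold for all marginals. The density $\rho$ is supported in $2\mathbb B$, and $\mathrm{KL}(\rho\|\gamma)=O(L)$. Writing $\mathrm{Ent}$ for differential entropy, we conclude that, uniformly in $V$,

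$$e(V)=\mathrm{Ent}(P_V\rho)-\mathrm{Ent}(\rho)+O(1). \tag{C.3}$$

The entropy of a density is at most the logarithm of the volume of its support. It is at least minus the logarithm of the density's supremum. We apply these facts three times.

- The support of $\rho$ has volume at most $CN\sigma^m=C\sigma$, and (C.2) gives $\rho\le CL^2/\sigma$. Hence $\mathrm{Ent}(\rho)=-L+O(\log L)$.
- The support of $P_U\rho$ has volume at most $CN_1\sigma^n=C\sigma^{1-a}$. Hence $\mathrm{Ent}(P_U\rho)\le(a-1)L+O(1)$.
- For generic $v$, (C.2) gives $P_{v^\perp}\rho\le CL^2\sigma^{-r}/N=CL^2$. Hence $\mathrm{Ent}(P_{v^\perp}\rho)\ge-O(\log L)$.

Substituting into (C.3) proves the lemma. ∎

### C.3. Simulating the calls

Let the algorithm make at most $q=\lfloor\sigma^{-\kappa/3}\rfloor$ calls. Give each cloud point $z$ independent standard exponential marks $E_1(z),\dots,E_q(z)$. The marked cloud lies in $\Omega=\mathbb B\times(0,\infty)^q$. Denote its mean measure by $\Lambda$. This measure is the same for both clouds, and $\Lambda(\Omega)>qL$ for small $\sigma$.

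Suppose that call $t$ is a sampling call with prior density $g$. By (C.1), its target is a mixture. One component is $g$, with weight $1$. Each $z\in\mathcal X$ contributes a component proportional to $g\psi_z/\gamma$, with weight

$$\omega_t(z)=\int\frac{g\,\psi_z}{\gamma}\,dx>0.$$

Give the first component a fresh standard exponential clock, and give $z$ the clock $E_t(z)/\omega_t(z)$. Select the component with the smallest clock and sample from it. Earlier answers do not involve the marks $E_t$, so this produces the correct conditional law.

We now reproduce this run while inspecting only a small part of $\Omega$. At call $t$ we inspect all marked points in a set $S_t$, defined as follows.

- For an evaluation at $x$, let $S_t$ consist of all locations within $\sigma$ of $x$, with arbitrary marks. Its points determine the answer, and $\Lambda(S_t)\le CN\sigma^m\le L$.
- For a sampling call, let $S_t=\{E_t\le u\,\omega_t(z)\}$. Choose the smallest $u$ for which the part of $S_t$ not previously inspected has $\Lambda$-measure $L$. If $S_t$ contains a cloud point, then it contains the one with the smallest clock, and we can answer the call. Otherwise the simulation *fails* and stops.

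For the null cloud, the number of new points at each call is conditionally Poisson. Its mean is at most $L$, and exactly $L$ for a sampling call. So the simulation fails with probability at most $qe^{-L}=q\sigma$, and it sees at most $qL$ points on average.

Condition on all randomness other than $U$ and the marked cloud. The inspected region $S(\mathcal X)=\bigcup_tS_t$ is then a function of the marked cloud, and $\Lambda(S(\mathcal X))\le qL$. Any configuration that agrees with $\mathcal X$ on $S(\mathcal X)$ produces the same run. Consequently, the set of observed points equals a given finite set $F$ if and only if

$$F\subset S(F),\qquad F\subset\mathcal X,\qquad(\mathcal X\setminus F)\cap S(F)=\emptyset. \tag{C.4}$$

The observed set determines whether the simulation fails and, if it does not, the algorithm's output.

### C.4. Comparing the two clouds

We use the multivariate Mecke formula [12, Theorem 4.4]. For a Poisson process $\mathcal X$ with mean measure $\Lambda$ and a nonnegative measurable $\Phi$, it states that

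$$\mathbb E\sum_{z_1,\dots,z_k\in\mathcal X\text{ distinct}}\Phi\big(z_1,\dots,z_k,\mathcal X\setminus\{z_1,\dots,z_k\}\big)=\int\mathbb E\,\Phi(z_1,\dots,z_k,\mathcal X)\,d\Lambda^{\otimes k}.$$

Write $S=S(F)$. By (C.4), the observed set for the null cloud has density

$$\mathbf 1[F\subset S]\,e^{-\Lambda(S)} \tag{C.5}$$

with respect to $\sum_{k\ge0}\Lambda^{\otimes k}/k!$.

For $z\in\mathbb B$, let $\chi(z)\in[0,1]$ be the probability that $z$, with random marks, lies in $S$. Put $\chi=0$ outside $\mathbb B$. Then $\int\chi=\Lambda(S)/N\le qL/N$. A fiber process through $z$ places, on average,

$$\phi_U(z)=N_2\int_{U^\perp}\chi(z+w)\,dw$$

points in $S$.

For the planted cloud, fix $U$ and count only those observed sets whose points have distinct parents. Apply the Mecke formula first to the parents, marked by their fiber processes, and then within each selected fiber. The remaining configuration consists of a copy of the planted cloud and one independent fiber process through each point of $F$. The copy avoids $S$ with probability

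$$\exp\Big(-N_1\int_U\big(1-e^{-\phi_U(y)}\big)\,dy\Big)\ge\exp\Big(-N_1\int_U\phi_U(y)\,dy\Big)=e^{-\Lambda(S)}.$$

The process through $z\in F$ avoids $S$ with probability $e^{-\phi_U(z)}$. Thus the planted law of the observed set dominates the measure with density

$$\mathbf 1[F\subset S]\,e^{-\Lambda(S)}\prod_{z\in F}e^{-\phi_U(z)}.$$

Comparing with (C.5), the total variation distance between the two laws of $(U,F)$ is at most

$$\mathbb E_{\mathrm{null}}\sum_{z\in F}\phi_U(z). \tag{C.6}$$

In this expectation $U$ is independent of $F$. We claim that, for fixed $F$ and $z$,

$$\mathbb E_U\,\phi_U(z)\le CqL\sigma^\kappa. \tag{C.7}$$

In case (a), our parameters satisfy $N_2=\sigma^\kappa N^{(m-n)/m}$. Polar coordinates give

$$\mathbb E_U\,\phi_U(z)=CN_2\int_{\mathbb R^m}\chi(z+w)\,|w|^{-n}\,dw.$$

Split the integral at $|w|=N^{-1/m}$. Use $\chi\le1$ inside and $\int\chi\le qL/N$ outside. The integral is at most $C(1+qL)N^{-(m-n)/m}$, which proves (C.7).

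In case (b), every sampling call has $\omega_t\equiv1$. The union of the corresponding sets $S_t$ is the product of $\mathbb B$ with a set of marks whose probability is at most $CqL/N$. It contributes at most $CqLN_2/N=CqL\sigma^\kappa$ to $\phi_U(z)$. Each evaluation contributes at most $CN_2\sigma^{m-1}=C\sigma^\kappa$. This again proves (C.7).

It follows that (C.6) is at most $Cq^2L^2\sigma^\kappa$, which tends to zero.

### C.5. Conclusion

Write the output as $V=v^\perp$. For the null cloud, the simulation succeeds with high probability. Its output is independent of $U$, so $v$ is also generic with high probability. By the total variation bound, both statements hold for the planted cloud. A successful simulation agrees with the actual run, so Lemma C.1 gives, with high probability,

$$e(V)-\beta e_n\ge e(V)-\beta e(U)\ge(1-\beta a)L-O(\log L)>1.$$

For small $\sigma$ this event has probability at least $0.9$ over the cloud and the run. Hence some fixed cloud gives it probability at least $0.9$ over the run. The theorem follows with $c=\kappa/3$. ∎
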